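# Reachability in bounded time for discrete-time polynomial systems: counterexamples, the exact driftless bound, and universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to reach the reachable states of a discrete-time polynomial system with unconstrained inputs and an equilibrium initial state, over an algebraically closed field $k$. Sontag asked whether this time is always bounded. The answer is negative over every such field. The least dimension of a counterexample is three if $k$ is algebraic over a finite field, and two otherwise. The answer is positive for "driftless" systems, in which the zero input fixes every state. In dimension $n\ge1$ these need at most $\binom{n+2}{2}-2$ steps, and for each $n$ a single-input system attains this bound. For general systems in characteristic zero, we show that the sections of reachable sets by coordinate affine subspaces are exactly the recursively enumerable unions of constructible sets defined with finitely many constants.

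## 1 Introduction

A linear system of dimension $n$ reaches each of its reachable states in $n$ steps. Sontag (2026, Section 4.5), building on Sontag and Rouchaleau (1976), proves that this remains true *up to Zariski closure* for polynomial systems started at an equilibrium. That fact underlies several of the finiteness theorems in his realization theory.

He also shows that the closure cannot be removed over the reals, and he asks in Section 8.4 whether the reachable set is at least reached in bounded time when the field is algebraically closed. His text dates from 1976–79, and we know of no earlier answer.

The purpose of this paper is to answer the question and to determine how much of the linear statement survives. Section 2 describes the results informally, and Section 3 collects the algebraic facts that we use. Sections 4, 5 and 6 each prove one main theorem. Section 7 contains remarks and open problems, and Section 8 discusses related work.

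## 2 The Systems Setup

Throughout, $k$ is an algebraically closed field and $U=k^m$ is the set of input values. A *polynomial system* $\Sigma=(X,P,x^\#)$ consists of a Zariski-closed subset $X$ of an affine space, a polynomial map $P:X\times U\to X$, and a state $x^\#$ with $P(x^\#,0)=x^\#$. It evolves by
$$x(t+1)=P(x(t),u(t)),\qquad x(0)=x^\#,$$
which we abbreviate to $x'=P(x,u)$. Its *dimension* is $\dim X$, and its *drift* is the map $P_0:=P(\cdot,0)$. A set $B\subseteq X$ is *invariant* iff $P(B\times U)\subseteq B$.

Let $P^{(t)}:X\times U^t\to X$ be the $t$-step transition map, and put
$$X_t:=P^{(t)}(x^\#,U^t),\qquad X_R:=\bigcup_{t\ge0}X_t .$$
The sets $X_t$ increase with $t$, because $x^\#$ is an equilibrium. The *reachability time* $\tau(\Sigma)$ is the least $t$ with $X_t=X_R$, or $\infty$ if there is none. Sontag's question is whether $\tau(\Sigma)$ is always finite.

Outputs play no role here. If one takes the whole state as output and restricts to $\overline{X_R}$, the sets $X_t$ do not change and the system becomes canonical in Sontag's sense. So all our examples occur among canonical realizations.

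Consider the planar system
$$\Sigma_\lambda:\qquad y'=\lambda(1+us)\,y-us,\qquad s'=(1+us)\,s,\qquad (y^\#,s^\#)=(0,1),\tag{2.1}$$
where $\lambda\neq0$. The line $s=0$ is invariant, and on it $y'=\lambda y$ for every input. A trajectory enters the line only when $us=-1$, and it then lands at $y=1$. Hence $X_t$ meets the line in the points $y=1,\lambda,\dots,\lambda^{t-1}$. *If $\lambda$ is not a root of unity, then $\tau(\Sigma_\lambda)=\infty$ and the reachable set is not constructible.* Theorem 4.1 finds the least dimension of a counterexample over each $k$.

The difficulty in (2.1) comes from the drift $(y,s)\mapsto(\lambda y,s)$. Call a system *driftless* iff $P_0$ is the identity. The other maps $P(\cdot,u)$ may still collapse subvarieties. Theorem 5.1 states that *the largest reachability time of a driftless system of dimension $n\ge1$ is exactly*
$$\kappa(n):=\binom{n+2}{2}-2 .$$
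The first values are $1,4,8,13,19$. The bound does not depend on the degree of $P$, the number of inputs, the singularities of $X$, or the characteristic.

With drift, one might still hope that reachable sets are simple, for instance constructible up to finitely many orbits of $P_0$. This is true in dimension two (Proposition 4.1). In general nothing of the kind holds. A reachable set is a union of constructible sets that an algorithm can list, given finitely many constants. Theorem 6.1 states that, *in characteristic zero, every set of this kind is obtained from some reachable set by fixing some of the coordinates.* For example, the reachable states on a complex line may be precisely the algebraic numbers, or precisely the primes.

## 3 Algebraic Preliminaries

We use the following standard facts; see Mumford (1999) and Hartshorne (1977).

**(A)** Morphisms take constructible sets to constructible sets. A dense constructible subset of an irreducible variety contains a dense open subset.

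**(B)** Let $f:V\to V'$ be a dominating morphism of irreducible varieties, and let $C\subseteq V'$ be closed and irreducible. Each component of $f^{-1}(C)$ that dominates $C$ has dimension at least $\dim C+\dim V-\dim V'$. For any morphism $f$, the local fiber dimension $v\mapsto\dim_v f^{-1}(f(v))$ is upper semicontinuous.

**(C)** A morphism that induces an isomorphism of completed local rings at a point is étale near that point. Suppose $f$ is smooth of relative dimension $m$. Then preimages of nonsingular points are nonsingular, and for $C$ closed and irreducible each component of $f^{-1}(C)$ has dimension $\dim C+m$.

**(D)** The normalization $\tilde V\to V$ of an irreducible affine variety is finite, onto and birational, and $\tilde V\times k^m$ is normal. Every dominating morphism from a normal irreducible variety to $V$ lifts to $\tilde V$. The singular points of a normal variety have codimension at least two. Near a nonsingular point, a subvariety of codimension one is the zero set of one function. Each component of the zero set of one function has codimension at most one.

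**(E)** A nonconstant polynomial map from $k^m$ to an irreducible affine curve is onto. Indeed, it is nonconstant on some line. Its restriction to that line is finite, since $k[T]$ is integral over every subalgebra other than $k$.

**Lemma 3.1** (Sontag, 2026, Section 4.5). *The set $\overline{X_R}$ is irreducible and invariant. If it has dimension $d$, then $X_d$ contains a dense open subset of it.*

*Proof.* The sets $\overline{X_t}$ are irreducible and increasing. If $\overline{X_t}=\overline{X_{t+1}}$, this set is invariant and so equals $\overline{X_R}$. Until that happens the dimension grows at each step. Now apply (A). □

## 4 Counterexamples of Least Dimension

### 4.1 Entering an Invariant Hyperplane

Example (2.1) is a case of the following construction. Let $\sigma:k^r\to k^r$ and $p:k\to k^r$ be polynomial maps with $\sigma(0)=0$. Consider the single-input system on $k^r\times k$ given by
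$$y'=(1+us)\,\sigma(y)-us\,p(s),\qquad s'=(1+us)\,s,\qquad x^\#=(0,1).\tag{4.1}$$
We identify the hyperplane $H=\{s=0\}$ with $k^r$.

**Lemma 4.1.** *Let $C_j:=\{\sigma^j(p(s)) \mid s\ne0\}$. For the system (4.1),*
$$X_R\cap H=\bigcup_{j\ge0}C_j,\qquad X_t\cap H\subseteq\bigcup_{j<t}C_j .$$

*Proof.* The hyperplane is invariant, and on it $y'=\sigma(y)$. A state with $s\ne0$ is sent into $H$ precisely by the input $u=-1/s$, and its image is $p(s)$. Finally, every value of $s$ is reached in one step. □

**Example 4.1.** Take $r=2$, $\sigma(y_1,y_2)=(y_1,y_1y_2)$ and $p(s)=(s,1)$. Then $C_j=\{(s,s^j)\mid s\neq0\}$. These sets are infinite, and any two have finite intersection. So $\tau=\infty$, over every $k$.

**Example 4.2.** Bounded time also fails for bilinear systems, and hence for the state-affine systems of Sontag (2026, Section 6). Suppose $\lambda\ne0$ is not a root of unity, and let
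$$x_1'=(1+u)x_1,\qquad x_2'=(1+u)x_2-ux_1,\qquad x_3'=\lambda(1+u)x_3-ux_1,$$
with $x^\#=(1,0,0)$. The plane $x_1=0$ is invariant, and it is entered only at points $(0,c,c)$. Its reachable part is the union of the lines $x_3=\lambda^jx_2$, $j\ge0$. The nonzero points of the $j$-th line are not reached before time $j+1$.

### 4.2 Systems of Dimension at Most Two

In dimension two, orbits of the drift are the only obstruction.

**Proposition 4.1.** *If $\dim\Sigma\le1$, then $\tau(\Sigma)\le1$. If $\dim\Sigma=2$, there are an integer $t_0$ and a finite set $E\subseteq X_R$ such that*
$$X_R=X_{t_0}\cup\bigcup_{j\ge0}P_0^{\,j}(E).$$

*Proof.* Replace $X$ by $\overline{X_R}$. Then $X$ is irreducible and $P$ is dominating. If $\dim X\le1$, Lemma 3.1 and (E) give $X_1=X$. So assume $\dim X=2$.

Call an irreducible closed curve $C\subseteq X$ *thin* iff $C\cap X_t$ is finite for every $t$. The set $X_2$ contains a dense open set $O$. Thin curves lie in $X\setminus O$, so there are finitely many of them. Let $Z$ be their union. Each remaining curve in $X\setminus O$ lies in some $X_t$, apart from finitely many points. We can therefore choose $t_0$ so that $X\setminus(X_{t_0}\cup Z)$ is finite and contains no reachable state.

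Let $C$ be thin, and let $W$ be a component of $P^{-1}(C)$ whose image is not a point. By (B), $\dim W\ge m+1$. The set $W\cap(X_{t_0}\times U)$ is mapped into the finite set $C\cap X_{t_0+1}$, so it is not dense in $W$. Hence the projection of $W$ to $X$ lies in the closure of $X\setminus X_{t_0}$, which is contained in the union of $Z$ and a finite set. Comparing dimensions gives $W=C'\times U$ for a thin curve $C'$.

Moreover, if $z\in C'\cap X_t$, then $P(z,U)$ is an irreducible subset of the finite set $C\cap X_{t+1}$. So $P(z,u)=P_0(z)$ for all $u$.

Let $E$ consist of $x^\#$ and of the reachable points that are images of the other components of the sets $P^{-1}(C)$, $C$ thin. This is a finite set. We have shown that each state in $X_{t+1}\cap Z$ either lies in $E$ or equals $P_0(z)$ for some $z\in X_t\cap Z$. The result follows by induction on $t$. □

The main result of this section is now immediate.

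**Theorem 4.1.** *The least dimension of a polynomial system over $k$ with $\tau=\infty$ is three if $k$ is algebraic over a finite field, and two otherwise. In both cases it is attained by a single-input system on an affine space.*

*Proof.* Dimension at most one is excluded by Proposition 4.1. If $k$ is not algebraic over a finite field, it has a nonzero element that is not a root of unity, and (2.1) applies.

Otherwise, let $\dim\Sigma=2$. The coefficients of $P_0$ and the coordinates of the points of $E$ lie in one finite field. So the orbits in Proposition 4.1 are finite, and $\tau(\Sigma)<\infty$. Example 4.1 has dimension three. □

## 5 Driftless Systems

**Theorem 5.1.** *Let $n\ge1$. Every driftless polynomial system of dimension $n$ over $k$ satisfies*
$$\tau(\Sigma)\le\kappa(n)=\binom{n+2}{2}-2 .$$
*Equality holds for a driftless single-input system on $k^n$ with integer coefficients.*

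We first prove three lemmas. Every state $x$ of a driftless system is an equilibrium, so it may serve as the initial state. Write
$$R_t(x):=P^{(t)}(x,U^t),\qquad R(x):=\bigcup_tR_t(x),\qquad Z(x):=\overline{R(x)},\qquad d(x):=\dim Z(x).$$
By Lemma 3.1, $Z(x)$ is irreducible and invariant, and $R_{d(x)}(x)$ contains a dense open subset of it. In particular, $y\in Z(x)$ implies $Z(y)\subseteq Z(x)$. Thus $d$ can only decrease along a trajectory. The plan is to bound the time needed for each decrease.

### 5.1 The Upper Bound

**Lemma 5.1.** *Let $\Sigma$ be driftless, with $X$ irreducible.*

(a) *The map $P$ is smooth of relative dimension $m$ on an open set $\Omega\supseteq X\times\{0\}$.*

(b) *For each $e$, the set $\{x\mid d(x)\ge e\}$ is open.*

*Proof.* (a) The map $\Phi(x,u):=(P(x,u),u)$ fixes each point $(x,0)$. The induced endomorphism of the completed local ring fixes $u_1,\dots,u_m$ and is the identity modulo these elements. So it is onto on the cotangent space, and hence onto. A surjective endomorphism of a Noetherian ring is bijective. By (C), $\Phi$ is étale on a neighborhood $\Omega$ of $X\times\{0\}$. The map $P$ is $\Phi$ followed by the projection to $X$.

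(b) Let $n=\dim X$, and define $\Psi(x,w):=(x,P^{(n)}(x,w))$ on $X\times U^n$. Since $R_n(x)$ is dense in $Z(x)$, the least local fiber dimension of $\Psi$ on $\{x\}\times U^n$ is $mn-d(x)$. The points where the local fiber dimension is at most $mn-e$ form an open set, by (B). Its projection to $X$ is open, and is the set in question. □

**Lemma 5.2.** *Let $\Sigma$ be driftless. If $Z(y)=Z(x)$ and $d:=d(x)\ge1$, then $P(y,U)\subseteq R_{2d}(x)$. In particular, $y\in R_{2d}(x)$.*

*Proof.* We may assume $X=Z(x)$. Fix $z=P(y,v)$. Call an irreducible closed set $B$ containing $y$ *$t$-good* iff $z\in R_t(b)$ for all $b$ in a dense open subset of $B$.

We claim that a $t$-good set $B\ne X$ is properly contained in a $(t+1)$-good set. Let $G$ be a component of $P^{-1}(B)\cap\Omega$ that contains $B\times\{0\}$. Then $P(G)=B$, and $\dim G=\dim B+m$ by (C). Let $B'\supseteq B$ be the closure of the projection of $G$ to $X$. The preimage in $G$ of a dense open subset of $B$ is dense and open in $G$. So $B'$ is $(t+1)$-good, by (A).

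If $B'=B$, then $G$ is dense in $B\times U$, and therefore $B$ is invariant. This gives $B\supseteq Z(y)=X$, a contradiction. The claim is proved.

Next we find a $1$-good set of positive dimension. If $z=y$, apply the claim to the $0$-good set $\{y\}$. If $z\ne y$, take a component $W$ of $P^{-1}(z)$ through $(y,v)$. It has dimension at least $m$ by (B), and it differs from $\{y\}\times U$ because $P(y,0)\neq z$. So the closure of its projection to $X$ has positive dimension, and it is $1$-good.

After at most $d-1$ further applications of the claim, $X$ is $t$-good for some $t\le d$. The corresponding dense open set meets $R_d(x)$. Hence $z\in R_{2d}(x)$. □

This lemma already gives a quadratic bound. The exact bound needs a better estimate when $d$ decreases by only one.

**Lemma 5.3.** *Let $\Sigma$ be driftless. Suppose that $Z(y)=Z(x)$ has dimension $d$, and that $z=P(y,v)$ has $d(z)=d-1$. Then some $z'\in R_{d+1}(x)$ satisfies $Z(z')=Z(z)$.*

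*Proof.* We may assume $X=Z(x)$. We first reduce to the case where $X$ is normal.

Let $\nu:\tilde X\to X$ be the normalization. By (D), $P\circ(\nu\times1)$ lifts to a map $\tilde P:\tilde X\times U\to\tilde X$. The map $\tilde P(\cdot,0)$ is the identity on the dense open set where $\nu$ is an isomorphism, so $\tilde P$ is driftless. For $a\in\tilde X$ we have $\nu(R_t(a))=R_t(\nu(a))$. Since $\nu$ is finite, it follows that $\nu(Z(a))=Z(\nu(a))$ and $d(a)=d(\nu(a))$. So the hypotheses hold for arbitrary lifts of $x$ and $y$, and the conclusion descends from $\tilde X$ to $X$.

Assume then that $X$ is normal, and put $D:=Z(z)$. We show that $z$ is a nonsingular point of $X$. Consider two sets of input sequences in $U^d$, applied at $z$:

- The sequences for which every state-input pair along the trajectory lies in $\Omega$. This set is open and contains the zero sequence.
- The sequences whose trajectory ends at a nonsingular point of $X$. This set is open. It is nonempty because $R_d(z)$ is dense in $D$, which has codimension one.

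Choose a sequence in both sets. If $(a,u)\in\Omega$ and $P(a,u)$ is nonsingular, then $a$ is nonsingular, by (C). Going backward along the trajectory, we conclude that $z$ is nonsingular.

Thus $D$ is the zero set of one function near $z$. Let $W$ be a component of $P^{-1}(D)$ through $(y,v)$. It has codimension at most one in $X\times U$. If $W$ did not dominate $X$, it would have the form $B\times U$ with $y\in B$. Then $y=P(y,0)\in D$, contradicting $Z(y)=X$. So $W$ dominates $X$.

By Lemma 5.1(b), the set $D^\circ:=\{a\in D\mid Z(a)=D\}$ is open in $D$, and it contains $z$. Hence $W\cap P^{-1}(D^\circ)$ is dense and open in $W$. Its projection contains a dense open subset of $X$, and so meets $R_d(x)$. One more step reaches $D^\circ$. □

*Proof of the upper bound in Theorem 5.1.* Put $\kappa(0):=0$. For $d\ge2$,
$$\kappa(d)=(d+1)+\kappa(d-1),\qquad \kappa(d)\ge2d+\kappa(d-2).\tag{5.1}$$
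We prove by induction on $d=d(x)$ that $R(x)=R_{\kappa(d)}(x)$. The case $d=0$ is trivial, and the case $d=1$ follows from (E).

Let $d\ge2$ and $b\in R(x)$. If $d(b)=d$, then $b\in R_{2d}(x)$ by Lemma 5.2. Otherwise take a trajectory from $x$ to $b$. Let $z$ be its first state with $d(z)<d$, and let $y$ be the preceding state. Then $Z(y)=Z(x)$.

If $d(z)\le d-2$, then $z\in R_{2d}(x)$ by Lemma 5.2, and $b\in R_{\kappa(d-2)}(z)$ by induction.

If $d(z)=d-1$, take $z'\in R_{d+1}(x)$ as in Lemma 5.3. Lemma 5.2, applied to $z'$ and $z$, gives $z\in R(z')$. So $b\in R(z')$, and this set equals $R_{\kappa(d-1)}(z')$ by induction.

In each case (5.1) gives $b\in R_{\kappa(d)}(x)$. □

### 5.2 Systems that Attain the Bound

Define $Q_n:k^n\times k\to k^n$ recursively. Let $Q_1(x,u):=(1+u)x$. For $n\ge2$, write the state as $(y,s)$ with $y=(y_1,\dots,y_{n-1})$, and set
$$\alpha:=1+us\,(y_{n-1}-1),\qquad \beta:=1+us\,(s-1)\,\alpha,$$
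$$Q_n((y,s),u):=\alpha\beta\,\bigl(Q_{n-1}(y,u),\,s\bigr)+(1-\beta)\,(\mathbf 1_{n-1},\,0).\tag{5.2}$$
Here $\mathbf 1_j:=(1,\dots,1)\in k^j$. The initial state is $\mathbf 1_n$.

The hyperplane $s=0$ carries the previous system and has two entrances. The entrance $\alpha=0$ is available first, but it leads to a trap. The useful entrance $\beta=0$ becomes available one step later.

*Proof of the lower bound in Theorem 5.1.* Fix $c\in k\setminus\{0,1\}$. We prove three statements by induction on $n$.

(i) $Q_n$ is driftless, and $Q_n(0,u)=0$ for all $u$.

(ii) On every trajectory from $\mathbf 1_n$, the last coordinate equals $1$ at times $0,\dots,n-1$. At time $n$ it can take any value.

(iii) The state $(c,0,\dots,0)$ is reachable from $\mathbf 1_n$, but not in fewer than $\kappa(n)$ steps.

These are clear for $n=1$. Let $n\ge2$. If $u=0$ or $s=0$, then $\alpha=\beta=1$. This gives (i). It also shows that the hyperplane $H=\{s=0\}$ is invariant, with transition map $Q_{n-1}$.

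As long as $s=1$ and $y_{n-1}=1$, we again have $\alpha=\beta=1$. So (ii) for $n-1$ implies that, up to time $n-1$, the coordinate $s$ stays equal to $1$ and $y$ follows $Q_{n-1}$. We can arrange that $y_{n-1}\ne1$ at time $n-1$. At that time $\beta=1$, and the next value of $s$ is $1+u(y_{n-1}-1)$, which is arbitrary. This proves (ii).

A state outside $H$ is sent into $H$ precisely when $\alpha\beta=0$. If $\alpha=0$, then $\beta=1$, so the new state is $0$ and the trajectory stays there forever. If $\beta=0$, the new state is $(\mathbf 1_{n-1},0)$. The equation $\beta=0$ requires $s\ne1$, so by (ii) this arrival occurs at time $n+1$ or later. It can occur, because for $s\notin\{0,1\}$ the polynomial $\beta$ is nonconstant in $u$.

Hence $(c,0,\dots,0)$ is reachable, and it needs at least $(n+1)+\kappa(n-1)=\kappa(n)$ steps. □

**Corollary 5.1.** *If $\dim\Sigma=n\ge1$ and $P_0^{\,r}$ is the identity for some $r\ge1$, then $\tau(\Sigma)\le r\,\kappa(n)$.*

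*Proof.* The system with transition map $P^{(r)}$ and input set $U^r$ is driftless. Its $t$-step reachable set is $X_{rt}$. □

**Remark 5.1.** For the family (2.1), it follows that $\tau(\Sigma_\lambda)<\infty$ if and only if $\lambda$ is a root of unity. If $\lambda$ has order $r$, then $r\le\tau(\Sigma_\lambda)\le4r$. So the linear dependence on $r$ is necessary, and over $\mathbb C$ a linear drift arbitrarily close to the identity can make $\tau$ infinite. Theorem 5.1 also fails over $\mathbb R$: Sontag's real counterexample $x'=x+u^2-2u$ is driftless.

## 6 Sections of Reachable Sets

*In this section $k$ has characteristic zero.* We regard $\mathbb N=\{0,1,2,\dots\}$ as a subset of $k$.

**Definition 6.1.** A *basic condition* in $d$ variables is a formula
$$q_0\ne0,\qquad q_1=\dots=q_r=0,\qquad\text{with } q_j\in\mathbb Z[T_1,\dots,T_d].$$
A subset of $k^d$ is *enumerable over $\mathbb Z$* iff it is the union of the solution sets of a recursively enumerable family of basic conditions. A *section* of a set $S\subseteq k^{d+e}$ is a set $\{a\in k^d\mid(a,c)\in S\}$, where $c\in k^e$ is fixed. A set is *enumerable* iff it is a section of a set enumerable over $\mathbb Z$.

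For $k=\mathbb C$ these are the halting sets in $\mathbb C^d$ of the machines of Blum, Shub and Smale (1989), although we do not use that description.

**Theorem 6.1.** *Let $k$ be algebraically closed of characteristic zero, and let $S\subseteq k^d$, $d\geq 1$. The following statements are equivalent:*

(a) *$S$ is enumerable.*

(b) *$S$ is a section of the reachable set of a polynomial system.*

(c) *$S$ is a section of the reachable set of a polynomial system on an affine space, with integer coefficients and an integer initial state.*

*If $S$ is enumerable over $\mathbb Z$, the fixed coordinates in* (c) *can be taken to be integers.*

The proof uses four classical results.

- The theory of algebraically closed fields of characteristic zero has effective quantifier elimination and is decidable (Marker, 2002).
- Every recursively enumerable subset of $\mathbb N^r$ is a projection of the set of solutions in natural numbers of a polynomial equation over $\mathbb Z$. This is the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993).
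- Every ideal of $\mathbb Q[T_1,\dots,T_d]$ has the same radical as an ideal with $d+1$ generators. This is due to Kronecker; see Eisenbud and Evans (1973).
- For each positive integer $e$, infinitely many primes are congruent to $1$ modulo $e$.

The main difficulty is that a polynomial system cannot branch on the result of a test. One fixed polynomial map must nevertheless evaluate polynomials of unbounded degree at arbitrary points of $k^d$. We first reduce the theorem to this evaluation problem.

### 6.1 Iterative Sets

**Definition 6.2.** An *iteration condition* is a formula "$t\in\mathbb N$ and $y=\Phi^t(x)$". Here $\Phi$ is a fixed polynomial self-map of an affine space, with integer coefficients, while $t$ and the coordinates of $x$ and $y$ are variables. A set or relation is *iterative* iff it is a projection of a set defined by finitely many polynomial equations over $\mathbb Z$ and finitely many iteration conditions.

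Iterative relations are closed under conjunction and existential quantification.

**Lemma 6.1.** *Every iterative set is a section as in Theorem 6.1(c), with integer fixed coordinates.*

*Proof.* Suppose that $a\in S$ iff, for some $b$, the vector $w=(a,b)$ satisfies equations $E(w)=0$ and the conditions $t_i\in\mathbb N$, $y_i=\Phi_i^{t_i}(x_i)$. Here $t_i$, $x_i$ and $y_i$ are made of coordinates of $w$.

*Step 1: one iteration checks all the conditions.* Let $\sigma$ be the polynomial map that keeps $w$ fixed and updates further variables by
$$j'=j+1,\qquad z_i'=\Phi_i(z_i),\qquad \pi_i'=(j-t_i)\pi_i,\qquad \rho_i'=(j-t_i)\rho_i+\pi_i\,(z_i-y_i).$$
Let $p(w)$ be the starting point given by $w$ and $j=0$, $z_i=x_i$, $\pi_i=1$, $\rho_i=0$. After $t$ steps,
$$\pi_i=\prod_{0\le l<t}(l-t_i),\qquad \rho_i=\sum_{0\le j<t}\bigl(\Phi_i^{\,j}(x_i)-y_i\bigr)\prod_{0\le l<t,\ l\ne j}(l-t_i).$$
So $\pi_i=0$ iff $t_i\in\{0,\dots,t-1\}$. In that case $\rho_i$ is $\Phi_i^{t_i}(x_i)-y_i$ times a nonzero integer. Let $Q$ be the polynomial map that lists $E(w)$ and all the $\pi_i$ and $\rho_i$. Then
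$$a\in S\iff Q\bigl(\sigma^t(p(a,b))\bigr)=0\ \text{ for some } b \text{ and some } t\in\mathbb N.\tag{6.1}$$

*Step 2: an input erases the working variables.* Choose an integer $\delta\geq1$ larger than the degrees of $\sigma$ and $Q$, and form the homogeneous polynomial maps
$$\hat\sigma(h,z):=h^\delta\,(1,\sigma(z/h)),\qquad \hat Q(h,z):=h^\delta\,(1,Q(z/h)).$$
On states $(a,\zeta,\theta)$, with a scalar input $u$, define
$$F((a,\zeta,\theta),u):=\bigl(a,\ u\,\hat\sigma(\zeta),\ \hat Q(\zeta)\bigr),\qquad \hat p(a,b):=\bigl(a,\ (1,p(a,b)),\ 0\bigr).$$
Start $F$ at $\hat p(w)$. At time $t$ we have $\zeta=h\,(1,\sigma^t(p(w)))$ for some $h\in k$. So at time $t+1$ we have $\theta=h^\delta\,(1,Q(\sigma^t(p(w))))$.

If the state $(a,0,(1,0))$ occurs, then (6.1) shows that $a\in S$. Conversely, if the right side of (6.1) holds, this state is reached by $t$ inputs equal to $1$ followed by one input equal to $0$.

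*Step 3: an equilibrium is added.* As in Section 4.1, we place $F$ on an invariant hyperplane. With state $(y,s)$ and input $(u,v,w)$, let
$$y'=(1+vs)(1-s)\,F(y,u)-vs\,\hat p(w),\qquad s'=(1+vs)\,s,\qquad x^\#=(0,1).$$
The zero input fixes $x^\#$. The hyperplane $s=0$ is invariant, and on it $y'=F(y,u)$. It is entered precisely at the points $\hat p(w)$, with $w$ arbitrary. Hence $a\in S$ iff the state with $y=(a,0,(1,0))$ and $s=0$ is reachable. □

**Lemma 6.2.** *The following relations are iterative:*

(a) *$x\ne0$;*

(b) *membership in a given recursively enumerable subset of $\mathbb N^r$;*

(c) *$t\in\mathbb N$ and $y=x^t$;*

(d) *$K$ is a positive integer and $\zeta$ is a primitive $K$-th root of unity.*

*Proof.* For (a), require $xy=1$ for some $y$. Taking $\Phi$ to be the identity shows that $\mathbb N$ is iterative, so (b) follows from the Davis–Putnam–Robinson–Matiyasevich theorem. For (c), iterate $(x,z)\mapsto(x,xz)$ from $(x,1)$.

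For (d), apply $(\zeta,z,\pi)\mapsto(\zeta,\zeta z,(1-z)\pi)$ to $(\zeta,\zeta,1)$ a total of $K-1$ times. This gives $z=\zeta^K$ and $\pi=\prod_{j=1}^{K-1}(1-\zeta^j)$. Require that $z=1$ and $\pi\neq0$. □

### 6.2 Coding Polynomials by Binary Words

Write $\langle r\rangle_K$ for the least nonnegative residue of $r$ modulo $K$. Let $\eta$ be a primitive cube root of unity. Let $D_1,\dots,D_d$ be distinct primes greater than $3$, and put $D:=3D_1\cdots D_d$. The monomial
$$\mu_r:=\eta^r\,T_1^{\langle r\rangle_{D_1}}\cdots T_d^{\langle r\rangle_{D_d}}$$
depends only on $r$ modulo $D$. The factor $\eta^r$ will serve to avoid a zero denominator in Section 6.3.

Call $L$ *admissible* iff it is a prime greater than $D$ and $M:=2^L-1$ is congruent to $1$ modulo $D$. Every large prime congruent to $1$ modulo the Euler totient of $D$ is admissible. For admissible $L$ and $N\in\mathbb N$, define
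$$G_{L,N}:=\sum_{l=0}^{L-1}\mu_{\langle 2^lN\rangle_M}.$$

**Lemma 6.3.** *Let $q\in\mathbb Z[T_1,\dots,T_d]$ have degree less than $D_i$ in each $T_i$. Then*
$$q=G_{L,N}-G_{L,N'}+c-c'$$
*for some admissible $L$ and some $N,N',c,c'\in\mathbb N$.*

*Proof.* Let $\Lambda$ be the additive group generated by the $\mu_r$. By the Chinese remainder theorem, $q\in\Lambda$.

A *walk* is a sequence $r_0,\dots,r_l$ in $\mathbb Z/D$ with $r_{j+1}=2r_j-\epsilon_j$ and $\epsilon_j\in\{0,1\}$. Its *weight* is $\sum_{j<l}\mu_{r_j}$. Walks of length $l$ lead from $r$ to $2^lr-e$ for every $0\le e<2^l$. So any residue can be joined to any other.

The weights of the closed walks at $0$ are closed under addition. Their differences therefore form a subgroup $\Lambda_0$ of $\Lambda$. We claim that $\Lambda_0=\Lambda$.

Let $\pi(r)\in\Lambda/\Lambda_0$ be the class of the weight of a walk from $0$ to $r$. It is well defined, since two such walks can be closed by the same return walk. Extending a walk by one step in the two possible ways gives
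$$\pi(2r)=\pi(r)+\mu_r=\pi(2r-1)\qquad\text{in }\Lambda/\Lambda_0 .$$
Since $D$ is odd, $2r$ runs through all residues, so $\pi$ is constant. Hence every $\mu_r$ lies in $\Lambda_0$, as claimed.

Thus $q$ is the difference of the weights of two closed walks at $0$. Choose an admissible $L$ larger than both lengths. Extend each walk to length $L$ by steps $0\to0$ with $\epsilon_j=0$. This adds a natural number to each weight, because $\mu_0=1$. It remains to show that the weight of an extended walk has the form $G_{L,N}$.

Let $N$ have the binary digits $\epsilon_0\epsilon_1\cdots\epsilon_{L-1}$, most significant first. Then $N<M$, as the last digit is $0$. The number $n_j:=\langle2^jN\rangle_M$ has the cyclically shifted digits $\epsilon_j\cdots\epsilon_{L-1}\epsilon_0\cdots\epsilon_{j-1}$. Therefore
$$n_{j+1}=2n_j-\epsilon_jM\equiv2n_j-\epsilon_j\pmod D .$$
Also $r_L=2^Lr_0-N$ and $r_0=r_L=0$, so $n_0=N\equiv r_0\pmod D$. By induction $n_j\equiv r_j$ for all $j$, and the weight is $G_{L,N}$. □

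An identity as in Lemma 6.3 is an identity in $\mathbb Z[\eta][T_1,\dots,T_d]$. So it can be checked by an algorithm, and it does not depend on the choice of $\eta$.

### 6.3 Evaluation by a Single Iteration

**Lemma 6.4.** *For fixed $d$, the following relation among $D_1,\dots,D_d$, $L$, $N$, $\eta$, $b\in k^d$ and $v\in k$ is iterative: the data $D_i,L,N,\eta$ are as in Section 6.2, $b_i^{D_i}\ne1$ for all $i$, and $v=G_{L,N}(b)$.*

*Proof.* All the conditions except the last are iterative, by Lemma 6.2. Assume that they hold. For $x^K\ne1$ and $n\in\mathbb Z$,
$$x^{\langle n\rangle_K}=\frac{1-x^K}{K}\sum_{\omega^K=1}\frac{\omega^n}{1-x/\omega}.\tag{6.2}$$
To see this, write $(1-x^K)/(1-x/\omega)=\sum_{0\le e<K}x^e\omega^{-e}$ and sum over $\omega$.

Apply (6.2) to each $b_i$, with $K=D_i$. Put $C:=\prod_i(1-b_i^{D_i})/D_i$. Then
$$\mu_n(b)=C\sum_{\xi_1,\dots,\xi_d}\frac{\xi^n}{\prod_i(1-b_i/\xi_i)},\qquad \xi:=\eta\,\xi_1\cdots\xi_d,$$
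where $\xi_i$ runs through the $D_i$-th roots of unity.

We have $\xi^D=1$, and $\xi\ne1$ because $\xi^{D/3}=\eta^{D/3}\ne1$. Hence $\xi^M=\xi\ne1$. So (6.2) applies again, with $x=\xi$, $K=M$ and $n=2^lN$. The result is
$$G_{L,N}(b)=\frac CM\sum_{l=0}^{L-1}\ \sum_{\omega^M=1}\ \sum_{\xi_1,\dots,\xi_d}\frac{(1-\xi)\,\omega^{2^lN}}{(1-\xi/\omega)\prod_i(1-b_i/\xi_i)}.\tag{6.3}$$

We now turn these nested sums into a single sum. The integers $L,M,D_1,\dots,D_d$ are pairwise coprime. Indeed, $L$ is a prime greater than $D$, and $M\equiv1$ both modulo $D$ and, by Fermat's little theorem, modulo $L$. Let $J$ be their product. Choose primitive roots of unity $\zeta_0,\zeta_1,\dots,\zeta_d$ of orders $M,D_1,\dots,D_d$. As $t$ runs from $0$ to $J-1$, the data
$$l=\langle t\rangle_L,\qquad \omega=\zeta_0^{\,t},\qquad \xi_i=\zeta_i^{\,t}$$
run exactly once through the index set of (6.3).

Put $\theta:=\zeta_0^N$. Since $2^t\equiv2^l\pmod M$, we have $\omega^{2^lN}=\theta^{t2^t}$. Let $\alpha:=\theta^{2^t}$ and $\beta:=\theta^{t2^t}$. The $t$-th summand of (6.3) is then $A/B$, where
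$$A:=(1-\xi)\,\beta\,\omega\,\xi_1\cdots\xi_d,\qquad B:=(\omega-\xi)\prod_i(\xi_i-b_i)\ne0 .$$

Let $\Phi$ keep $b,\eta,\zeta_0,\dots,\zeta_d$ fixed, and update the other variables by
$$\omega'=\zeta_0\omega,\quad \xi_i'=\zeta_i\xi_i,\quad \alpha'=\alpha^2,\quad \beta'=\alpha^2\beta^2,\quad \nu'=\nu B+\delta A,\quad \delta'=\delta B .$$
This polynomial map has integer coefficients and depends only on $d$. Start it at $\omega=\xi_i=\beta=\delta=1$, $\alpha=\theta$, $\nu=0$. After $J$ steps, $\delta\ne0$ and $\nu/\delta$ is the triple sum in (6.3). So $v=G_{L,N}(b)$ iff
$$MD_1\cdots D_d\;\delta\,v=\nu\prod_i\bigl(1-b_i^{D_i}\bigr).$$
The auxiliary quantities $M$, $J$, $\zeta_i$, $\theta$ and $b_i^{D_i}$ are all specified by iterative relations, by Lemma 6.2. Quantifying them existentially completes the proof. □

*Proof of Theorem 6.1.* (c) ⇒ (b) Trivial.

(b) ⇒ (a) Regard the coefficients of $P$ and the coordinates of $x^\#$ as additional variables. For each $t$, quantifier elimination effectively expresses "$x\in X_t$" as a finite disjunction of basic conditions. So $X_R$ is enumerable, and so are its sections.

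(a) ⇒ (c) A section of a section is a section. By Lemma 6.1, it is therefore enough to show that a set $S\subseteq k^d$ enumerable over $\mathbb Z$ is iterative. This will also prove the last statement of the theorem.

We may assume that each basic condition in the family defining $S$ has exactly $d+1$ equations. Such equations exist by Kronecker's theorem, and a search finds them because equality of zero sets is decidable.

Let $\mathcal C$ be the set of all tuples of natural numbers
$$\bigl(h,\ D_1,\dots,D_d,\ (L_j,N_j,N_j',c_j,c_j')_{0\le j\le d+1}\bigr),$$
with the $D_i$ and $L_j$ as in Section 6.2, for which some condition $(q_0,\dots,q_{d+1})$ of the family satisfies
$$q_j(T_1-h,\dots,T_d-h)=G_{L_j,N_j}-G_{L_j,N_j'}+c_j-c_j'\qquad\text{for all } j .$$
The set $\mathcal C$ is recursively enumerable.

Consider the following property of $a\in k^d$. There are a tuple in $\mathcal C$ and a primitive cube root of unity $\eta$ such that $b:=(a_1+h,\dots,a_d+h)$ has $b_i^{D_i}\ne1$ for all $i$, and the values
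$$v_j:=G_{L_j,N_j}(b)-G_{L_j,N_j'}(b)+c_j-c_j'$$
satisfy $v_0\ne0$ and $v_1=\dots=v_{d+1}=0$. This property is iterative, by Lemmas 6.2 and 6.4. It implies $a\in S$, because $v_j=q_j(a)$.

Conversely, suppose that $a$ satisfies a condition $(q_0,\dots,q_{d+1})$ of the family. Choose the primes $D_i$ larger than $3$ and than all the degrees. Only finitely many $h\in\mathbb N$ give $(a_i+h)^{D_i}=1$ for some $i$, so we may choose another $h$. Lemma 6.3 supplies the rest of the tuple. □

**Corollary 6.1.** *In characteristic zero there is a single polynomial system, with integer coefficients and integer initial state, whose set of reachable integer states is not recursive. For this system, no total computable function of a reachable integer state bounds the time needed to reach it.*

*Proof.* Apply Theorem 6.1 to a recursively enumerable set $S\subseteq\mathbb N$ that is not recursive. Membership of an integer state in $X_t$ is decidable, uniformly in $t$. A computable bound on the time would therefore decide $S$. □

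## 7 Other Topics

### 7.1 Invertible Systems

All our counterexamples use transitions that collapse subvarieties. Some loss of invertibility is necessary: *if every $P(\cdot,u)$ is an automorphism of $X$, then $\tau(\Sigma)<\infty$.* This follows from the usual argument for group orbits.

Each $P_u:=P(\cdot,u)$ restricts to an automorphism of $\overline{X_R}$. The interiors of the $X_t$ in $\overline{X_R}$ increase, so from some time $t_0$ on they equal a fixed nonempty open set $O$. Then $P_u(O)\subseteq O$. The ascending chain of open sets $P_u^{-j}(O)$ stabilizes, which forces $P_u^{-1}(O)=O$. Since $O$ contains a reachable state, it contains $x^\#$. So $X_R\subseteq O\subseteq X_{t_0}$.

### 7.2 Suggestions for Further Research

We do not know whether Theorem 6.1 has an analogue in positive characteristic, where the clock in Lemma 6.1 is periodic. Nor do we know whether the property $\tau(\Sigma)<\infty$ is decidable for systems with integer coefficients; Corollary 6.1 concerns individual states and does not settle this. Finally, the degrees of the extremal systems (5.2) grow with $n$. It would be interesting to find the exact bound for driftless bilinear systems.

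## 8 Connection to Other Work

**Finite tests for reachability.** The closest earlier result is Lemma 3.1. Jakubczyk and Sontag (1990) develop accessibility theory for invertible discrete-time systems. Sarafrazi et al. (2021) prove that, for generically accessible rational systems, finitely many steps decide whether the set reachable from a point has nonempty interior. These finiteness results concern closures and interiors, which do not detect the lower-dimensional sets studied here. Without the equilibrium hypothesis, unbounded time is trivial, as the system $x'=x+1$ shows.

**Generation of groups.** A group generated by irreducible subvarieties through the identity is a bounded product of them and their inverses. This is Chevalley's theorem (Borel, 1991, Proposition 2.2), extended by Zilber's indecomposability theorem (Marker, 2002). Arzhantsev et al. (2013, Propositions 1.3 and 1.5) prove the corresponding statement for orbits of algebraically generated automorphism groups. The idea in Lemma 5.2 of intersecting a dense forward set with a dense backward set comes from this theory. Theorem 5.1 allows noninvertible maps, so trajectories can pass irreversibly through a chain of invariant subvarieties. This is the source of the quadratic growth.

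**Undecidability.** Fijalkow et al. (2019) prove that reachability is undecidable for linear systems whose input set is a finite union of affine subspaces. Pogudin, Scanlon and Wibmer (2020) prove universality and undecidability results for difference equations solved in sequences. Both settings allow constraints to be imposed at every step, which the systems considered here do not.

Bell (2026), using a construction that he attributes to Lee and Nam, encodes Diophantine equations to show that it is undecidable whether the iterates of a subvariety meet another subvariety. Step 1 of Lemma 6.1 forces variables to be integers in a similar way. Corollary 6.1, which needs only Section 6.1, is close to his result. Müllner, Moosbrugger and Kovács (2024) use a rescaling to reduce the vanishing of one coordinate to the reachability of a point, in the same spirit as Step 2. The further content of Theorem 6.1 is an exact description valid at all points of $k^d$, including transcendental ones, and it rests on Lemmas 6.3 and 6.4.
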